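\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\capa}{\operatorname{Cap}}
\title{The probability of a spurious power law in the detrended cross-correlation analysis of independent linear time-series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Detrended Cross-Correlation Analysis (DCCA) suggests power-law cross-correlation when the detrended covariance of two time-series keeps its sign across window sizes and traces a line in a log-log plot. Blythe observed that independent series often produce such lines, and proposed a test which demands evidence on all scales at once. We determine how probable these events are when the number of window sizes grows with the length $N$ of the data. We assume non-overlapping windows and two independent linear processes with regular power-law spectra, Hurst exponents $H,G\in[1/2,1)$, and innovations whose tails are lighter than every lognormal tail. The detrended covariance is then positive at every window size with probability $\exp(-(c+o(1))\log^2N)$, where $c>0$ is explicit and depends only on $H$, $G$ and the detrending degree. Given this event, the plot is asymptotically straight at most scales, with exponent $(H+G)/2+1/4$. For polynomially dense sets of intermediate window sizes we also find the exact power of $N$ which governs a fixed number of decades, and the logarithmic asymptotics of the $p$-values of the all-scales statistic. On intermediate scales the $\log^2N$ law disappears if the windows overlap, and it can fail for heavy tails.
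\end{abstract}

\section{Introduction}

DCCA was introduced by Podobnik and Stanley \cite{PS} to study interactions between long-range dependent time-series, and is widely used in finance, geophysics and neuroscience. Its output is usually read by eye. A detrended covariance which changes sign from scale to scale is taken to mean that there is no power-law cross-correlation. One which keeps its sign and is linear on logarithmic axes is taken to mean that there is. Blythe \cite{B} showed by simulation that independent series often pass this inspection. With Nikulin and M\"uller \cite{BNM} he later found such lines between stock prices and unrelated brain recordings.

This paper asks how likely a spurious power law is, and what it looks like when it occurs. We answer both questions, with exact leading constants, for a semi-parametric class of possibly non-Gaussian processes.

\subsection{DCCA and the event of interest}

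Let $Y_1,Y_2$ be observed at times $1,\dots,N$ and put $X_j(t)=\sum_{i=1}^tY_j(i)$. Fix a degree $d\ge1$. For $n\ge d+2$, let $X^\circ_{j,n}(t,i)$, $1\le i\le n$, be the residuals of $X_j(t+1),\dots,X_j(t+n)$ after a least squares polynomial fit of degree $d$. With $J_n=[N/n]$ non-overlapping windows, define
\begin{equation}
F^2_{X_j,X_k}(n)=\frac1{nJ_n}\sum_{l=0}^{J_n-1}\sum_{i=1}^nX^\circ_{j,n}(ln,i)\,X^\circ_{k,n}(ln,i),
\qquad
\rho_{DCCA}(n)=\frac{F^2_{X_1,X_2}(n)}{\sqrt{F^2_{X_1,X_1}(n)F^2_{X_2,X_2}(n)}} .
\end{equation}
We write $F^2_{DCCA}=F^2_{X_1,X_2}$. This quantity may be negative. Its log-log plot exists on a set of window sizes exactly when it is positive on that set, and this is the event we study. Negative plots are covered by changing the sign of $Y_1$.

\subsubsection{Earlier work on the null distribution}

Bardet and Kammoun \cite{BK} proved central limit theorems for the detrended variance of Gaussian series. The coefficient $\rho_{DCCA}$ is due to Zebende \cite{Z}, and Podobnik et al.\ \cite{PJZS} simulated its null quantiles one scale at a time. Prass and Pumi \cite{PP} obtained moments and laws of large numbers for general stationary series. The test of \cite{B} rejects independence when all, or nearly all, of the standardized coefficients exceed a common level. It is calibrated by a central limit theorem for a fixed number of window sizes, which leads to a Gaussian orthant probability. That limit says nothing about a growing number of window sizes, or about probabilities which tend to zero.

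\subsubsection{Persistence and entropic repulsion}

The probability that a random function keeps its sign is called a persistence probability; see the survey \cite{BMS}. Suppose the function is close to a continuous, short-memory stationary process in a logarithmic variable. Then this probability typically decays as a power whose exponent is not explicit, as happens for random polynomials \cite{DPSZ}. One might expect the same of DCCA. We shall see that it behaves instead like an interface above a hard wall, which has to rise to make room for its own local fluctuations. This \emph{entropic repulsion} was analysed for the lattice free field by Bolthausen, Deuschel and Zeitouni \cite{BDZ}, and for a rough wall by Bertacchi and Giacomin \cite{BG}. From that literature we borrow the plan of bounding the probability above through a linear average and below by a change of measure. The minimal energy problem in Theorem~\ref{thm:decades} also governs high minima of Gaussian processes \cite{AMS}.

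\subsubsection{Contribution}

We show that the part of the rough wall is played by the dependence of $F^2_{DCCA}(n)$ on where the window boundaries fall. We then carry out the repulsion argument for bilinear forms in non-Gaussian variables. The theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:checks} evaluates the constants in an example, examines the hypotheses, and derives a test which needs no Hurst exponents. The proofs are in the appendices.

\section{Results and method}\label{sec:results}

Throughout this section $Y_1$ and $Y_2$ satisfy assumptions (A1)--(A3) of Appendix~\ref{app:model}. That is, they are independent linear processes, with spectral densities that behave regularly like $|\lambda|^{1-2H}$ and $|\lambda|^{1-2G}$ for some $H,G\in[1/2,1)$, and with innovation tails lighter than every lognormal tail. Fractional Gaussian noises are included, as are invertible FARIMA processes with such innovations.

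\subsection{The two components of the null fluctuation}

Let $Q$ be the projection in $L^2[0,1]$ onto the orthogonal complement of the polynomials of degree at most $d$. Put
\[
K(x,y)=\langle Q1_{[x,1]},Q1_{[y,1]}\rangle,\qquad
\widehat K(\lambda,\nu)=\int_0^1\!\!\int_0^1K(x,y)e^{i\lambda x-i\nu y}\,dx\,dy,\qquad
\Psi(\lambda)=\widehat K(\lambda,\lambda).
\]
Let $p_H(\lambda)$ be the multiple of $|\lambda|^{1-2H}$ for which $\int_{\mathbb R}\Psi p_H=1$. With $h=\Psi\sqrt{2\pi p_Hp_G}$, define
\[
r(u)=e^{u/2}\int_{\mathbb R}h(\lambda)h(e^u\lambda)\,d\lambda,\qquad
g(\omega)=\int_{\mathbb R}|\widehat K(\lambda,\lambda-\omega)|^2p_H(\lambda)p_G(\lambda-\omega)\,d\lambda .
\]
The two constants in our results are
\begin{equation}\label{eq:constants}
\sigma^2=2\pi\sum_{k\ne0}g(2\pi k),\qquad
\tau^2=\int_{\mathbb R}r(u)\,du=2\Big(\int_0^\infty h(\lambda)\lambda^{-1/2}d\lambda\Big)^2 .
\end{equation}
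Both are finite and positive (Proposition~\ref{prop:cov}), and they depend only on $H$, $G$ and $d$.

They have the following meaning. When $n$ and $N/n$ are large, $\sqrt{J_n}\rho_{DCCA}(n)$ is close to a sum $S(n)+W(n)$. The term $S$ is what one gets by sliding the window through every position. It varies slowly, with covariance $r(\log(n/m))$. The term $W$ is the error made by using only the positions $0,n,2n,\dots$. It has variance $\sigma^2$, and it decorrelates once $N/n$ changes by a large amount, however small the relative change in $n$.

\subsection{The probability that the log-log plot exists}

For $0\le\mu\le1$ consider the window sizes
\[
\D_\mu=\big\{[(1+N^{-\mu})^i]:i=0,1,2,\dots\big\}\cap[d+2,N].
\]
Thus $\D_0$ consists of powers of two, and $\D_1$ contains every admissible size.

\begin{Thm}\label{thm:main}
Let $0\le a<b\le1$ and $0\le\mu\le1$. As $N\to\infty$,
\[
\frac1{\log^2N}\log\Pr\big(F^2_{DCCA}(n)>0\text{ for all }n\in\D_\mu\cap[N^a,N^b]\big)\longrightarrow-\frac{\sigma^2}{\tau^2}\int_a^b\min(v,1-v,\mu)\,dv .
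\]
In particular,
\begin{equation}\label{eq:all}
\Pr\big(F^2_{DCCA}(n)>0\text{ for all }d+2\le n\le N\big)=\exp\Big(-\Big(\frac{\sigma^2}{4\tau^2}+o(1)\Big)\log^2N\Big).
\end{equation}
\end{Thm}

Many published plots cover only one or two decades. For $R>1$, let $1/\capa(R)$ be the minimum of $\iint r(u-u')\,\varpi(du)\,\varpi(du')$ over probability measures $\varpi$ on $[0,\log R]$. The uniform measure shows that $\capa(R)\ge\tau^{-2}\log R$.

\begin{Thm}\label{thm:decades}
Let $0<a<1$, $0<\mu\le1$ and $R>1$. Then
\[
\Pr\big(F^2_{DCCA}(n)>0\text{ for all }n\in\D_\mu\cap[N^a,RN^a]\big)=N^{-\sigma^2\capa(R)\min(a,1-a,\mu)+o(1)} .
\]
\end{Thm}

So the evidence in a plot depends on how densely the scales are sampled, as well as on their range. Near the scale $n$, extra window sizes improve the exponent until there are about $\min(n,N/n)$ of them per octave. Among ranges with a given number of decades, those near $\sqrt N$ give the largest exponent.

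\subsection{The shape of a spurious plot}

Positivity looks like a much weaker property than linearity. The next theorem shows that, under independence, the first brings the second with it.

\begin{Thm}\label{thm:shape}
Let $0\le a<b\le1$, and condition on $F^2_{DCCA}$ being positive on $\D_1\cap[N^a,N^b]$. Draw $n$ from this set, independently of the data, with probability proportional to $1/n$. Then for every fixed $R>1$,
\[
\frac{\rho_{DCCA}(n)}{\sigma\sqrt{2(n/N)\log\min(n,N/n)}}\longrightarrow1,\qquad
\frac{F^2_{DCCA}([Rn])}{F^2_{DCCA}(n)}\longrightarrow R^{H+G+1/2}
\]
in conditional probability.
\end{Thm}

Without conditioning, $F^2_{DCCA}(n)$ is $n^{H+G+1/2}N^{-1/2}$ times a centred random factor of order one. Conditioning makes that factor large and asymptotically deterministic, which removes the scatter from the plot. In the usual convention $F^2_{DCCA}(n)\propto n^{2H_{12}}$, the apparent exponent is $H_{12}=(H+G)/2+1/4$. A true cross-correlation exponent cannot exceed $(H+G)/2$, although larger estimates have been reported \cite{K}.

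\subsection{The tail of the all-scales test-statistic}

Let $\mathcal T$ be the $[N^\gamma]$-th smallest of the numbers $\sqrt{J_n}\rho_{DCCA}(n)$, $n\in\D_\mu\cap[N^a,N^b]$. Up to a constant factor this is the one-sided form of the statistic of \cite{B}, with $[N^\gamma]-1$ window sizes allowed to fail. For $\gamma=0$ it is the minimum. Put
\begin{equation}\label{eq:ell}
\ell(v)=\min(v-\gamma,\ \mu-\gamma,\ 1-v).
\end{equation}

\begin{Thm}\label{thm:stat}
Let $0<a<b<1$, $0<\mu\le1$ and $0\le\gamma<\min(a,\mu)$. For every real $x$,
\[
\frac1{\log^2N}\log\Pr\big(\mathcal T>x\sqrt{\log N}\big)\longrightarrow-\frac1{2\tau^2}\int_a^b\Big(x+\sigma\sqrt{2\ell(v)}\Big)_+^2\,dv .
\]
\end{Thm}

In particular, on these dense sets of window sizes even a negative value of $\mathcal T$ can be highly significant.

\subsection{Outline of the method}

Take $\gamma=0$. Near $n=N^v$ the term $W$ has about $N^{\ell(v)}$ nearly uncorrelated values, and the lowest of them is about $-\sigma\sqrt{2\ell(v)\log N}$. We show that avoiding such low values is far less likely than any event in the theorems. So the plot can exist only if $S$ rises to the height $\sigma\sqrt{2\ell(v)\log N}$. Holding $S$ at a large height $y$ costs $y^2/2\tau^2$ in log-probability per unit of $\log n$, and integration gives Theorem~\ref{thm:main}. For the matching lower bound we introduce a weak correlation between the innovations. The largest windows, where no normal approximation holds, are made positive by a shared trend of degree $d+1$ in $X_1$ and $X_2$.

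\section{Checks}\label{sec:checks}

\subsection{Checking the size of the constants for white noise}

Let $H=G=1/2$ and $d=1$. Then $K(x,y)=\min(x,y)-xy-3x(1-x)y(1-y)$, and $\Psi$ is the Fourier transform of the even function, supported in $[-1,1]$, given by
\[
k(s)=\int_0^{1-s}K(x,x+s)\,dx=\tfrac1{30}(1-s)^3(2-9s-3s^2),\qquad0\le s\le1 .
\]
Since $k(0)=1/15$, we have $p_H=15/2\pi$. Parseval's identity gives
\[
r(0)+\sigma^2=225\iint K^2=\frac{11}{56},\qquad r(0)=450\int_0^1k^2=\frac{125}{924},\qquad
\tau^2=450\Big(\int_0^1\frac{k(s)}{\sqrt s}ds\Big)^2=\frac{2048}{5929}.
\]
Thus $\sigma^2=113/1848$, so the placement of the windows accounts for $31\%$ of the null variance. The constant in \eqref{eq:all} is $8701/196608\approx0.044$.

\subsection{Checking the role of non-overlapping windows}

\begin{Prop}\label{prop:overlap}
Assume (A1)--(A3), and average the detrended covariance over all $N-n+1$ window positions. Let $0<a<b<1$ and $R>1$. This average is positive for all $n\in[N^a,N^b]$ with probability $\exp(-o(\log^2N))$, and for all $n\in[N^a,RN^a]$ with probability $N^{-o(1)}$.
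\end{Prop}

Overlapping windows, as used in \cite{PS}, thus reduce the variance but make a spurious plot much more likely.

\subsection{Checking the condition on the tails}

\begin{Prop}\label{prop:heavy}
Let $Y_1,Y_2$ be independent i.i.d.\ sequences with mean zero and variance one. For large $N$ the probability on the left of \eqref{eq:all} is at least $\frac12\Pr(Y_1(1)>N^3)\Pr(Y_2(1)>N^3)$.
\end{Prop}

Hence \eqref{eq:all} fails when both upper tails decay like a power. It also fails when they are at least $\exp(-A\log^2x)$ with $18A<\sigma^2/4\tau^2$.

\subsection{Checking robustness to a correlated short-range component}

The reason given in \cite{B} for demanding evidence on all scales is to guard against short-range cross-correlation. Our results show that the signs alone are enough for this. Let the \emph{sign test} reject when $F^2_{DCCA}(n)$ is positive for all integers $n\in[\log N,N/\log N]$, or negative for all of them. It uses no Hurst exponents and no critical values.

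\begin{Prop}\label{prop:sign}
\begin{enumerate}
\item[(a)] Assume (A1)--(A3) with $H,G>1/2$. Suppose we observe $Y_j+V_j$, where $(V_1,V_2)$ is a centred stationary Gaussian pair with bounded spectral densities and any cross-correlation, independent of $(Y_1,Y_2)$. The sign test rejects with probability at most $\exp(-(c_*-o(1))\log^2N)$, where
\[
c_*=\frac{\sigma^2}{\tau^2}\int_{v_*}^1\min(v,1-v)\,dv>0,\qquad v_*=\frac1{2H+2G-1}.
\]
\item[(b)] Let $(Y_1,Y_2)$ be a centred stationary Gaussian pair whose spectral densities satisfy (A2). Suppose its cross-spectral density $f_{12}$ is such that $\operatorname{Re}f_{12}/\sqrt{f_1f_2}$ has a non-zero limit at frequency zero. Then the sign test rejects with probability tending to one.
\end{enumerate}
\end{Prop}

\section{Conclusion}

For independent linear processes satisfying (A1)--(A3), we have found the leading term of the log-probability that a non-overlapping DCCA plot exists, and have described the plot when it does. The answer does not depend on the law of the innovations. It does depend on two choices usually treated as matters of convenience: whether the windows overlap, and how densely their sizes are sampled.

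The results are logarithmic asymptotics and do not replace numerical calibration at a given $N$. We have not determined the second-order term in \eqref{eq:all}, the true order of decay for dyadic sizes or overlapping windows, or the behaviour of non-linear processes.

{\small

}

\section*{Appendices}
\appendix

\section{Model assumptions and standard inequalities}\label{app:model}

Write $H_1=H$ and $H_2=G$; both lie in $[1/2,1)$.
\begin{enumerate}
\item[(A1)] $Y_j(t)=\sum_{k\in\mathbb Z}\alpha_j(t-k)\xi_j(k)$, where $\alpha_j\in\ell^2$ is real and $\xi_1,\xi_2$ are independent i.i.d.\ sequences with mean zero and variance one. A polynomial of degree less than $d$ may be added to $Y_j$, since it changes no residual.
\item[(A2)] The spectral density $f_j$ is positive and continuously differentiable on the circle away from $0$. Moreover $f_j(\lambda)|\lambda|^{2H_j-1}$ has a finite positive limit at $0$, and $|f_j'(\lambda)|\le C|\lambda|^{-2H_j}$.
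\item[(A3)] $\log\Pr(|\xi_j(0)|>x)/\log^2x\to-\infty$ as $x\to\infty$.
\end{enumerate}
Our statements are unchanged if $Y_j$ is multiplied by a positive constant. We may therefore assume that $f_j\sim p_{H_j}$ at $0$.

Put $L=\log N$, $v_n=(\log n)/L$ and $D(n,m)=|N/n-N/m|$. We write $J$ for $J_n$ when $n$ is clear. Constants $C,c>0$ may depend on the model and on fixed parameters, but not on $N$ or the window sizes. The $\ell^2$ and operator norms are $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, the $L^k$ norm is $\|\cdot\|_k$, and the supremum norm of a sequence is $|\cdot|_\infty$. A \emph{bulk range} is an interval $[N^{a_0},N^{b_0}]$ with fixed $0<a_0<b_0<1$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $k$, it fails with probability at most $e^{-kL^2}$ for large $N$. All such bounds below are uniform, so polynomially many of these events may be intersected.

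We use the following known facts. In (I2)--(I4), $\xi$ has independent centred coordinates bounded by $M$. The extension to countably many coordinates is by approximation.
\begin{enumerate}
\item[(I1)] (Kolmogorov; \cite[Theorem 5.2.2]{St}.) Let $\Sigma$ be a sum of independent centred variables bounded by $m$, with $\var\Sigma=s^2$. If $t>0$ and $tm/s\to0$, then $\Pr(\Sigma>ts)\le e^{-(1-o(1))t^2/2}$. If also $t\to\infty$, then $\Pr(\Sigma>ts)\ge e^{-(1+o(1))t^2/2}$.
\item[(I2)] (Hoeffding; Hanson and Wright \cite{RV}.) We have $\Pr(|\langle x,\xi\rangle|>t)\le2\exp(-t^2/(2M^2\|x\|^2))$. The form $\langle\xi,A\xi\rangle$ differs from its mean by more than $t$ with probability at most $C\exp(-ct/(M^2\|A\|_{\HS}))$.
\item[(I3)] (Whittle \cite{Wh}.) For $k\ge2$, $\|\langle x,\xi\rangle\|_k\le C_k\|x\|$ and $\|\langle\xi,A\xi\rangle-\E\langle\xi,A\xi\rangle\|_k\le C_k\|A\|_{\HS}$. Here $C_k$ depends only on $k$ and a bound for the moments of order $2k$.
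\item[(I4)] (Talagrand; \cite[Corollary 4.10 and Proposition 1.8]{Le}.) If $\Phi$ is convex and $l$-Lipschitz, then $\Pr(|\Phi(\xi)-\E\Phi(\xi)|\ge t)\le C\exp(-ct^2/(M^2l^2))$.
\item[(I5)] (Chaining; \cite[Section 2.2]{VW}.) Let $k\ge4$. If $\|\zeta_s-\zeta_t\|_k\le|s-t|^{1/2}$ on a finite subset of an interval of length $l$, then $\|\max_{s,t}|\zeta_s-\zeta_t|\|_k\le C_kl^{1/2}$.
\item[(I6)] (Entropy inequality.) If $\Q$ has relative entropy $\mathcal K$ with respect to $\Pr$, then $\log\Pr(E)\ge-(\mathcal K+\log2)/\Q(E)$ for every event $E$ with $\Q(E)>0$.
\end{enumerate}

\begin{Lem}\label{lem:chain}
Let $s_J\ge(JL)^{-C}$. Suppose that for every $k\ge4$, and whenever $J_n=J_m=J$,
\[
\|\zeta(n)\|_k\le C_ks_J,\qquad\|\zeta(n)-\zeta(m)\|_k\le C_k(JL)^CD(n,m)^{1/2}.
\]
Then for each $\varepsilon>0$, with probability tending to one, $|\zeta(n)|\le s_{J_n}(J_nL)^\varepsilon$ for all $n$.
\end{Lem}
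\begin{proof}
Cut the range $[J,J+1)$ of $N/n$ into $\lceil(JL)^{4C}\rceil$ equal pieces. By (I5), the maximum of $|\zeta|$ on a piece has $L^k$ norm at most $C_k's_J$. The failure probability is thus at most $C_k''\sum_{J\ge1}(JL)^{4C-k\varepsilon}$, which tends to zero if $k$ is large.
\end{proof}

\section{Derivation of the covariance estimates}

Define the normalized detrended covariance in one window, and its covariance function, by
\[
\varphi_n(t)=n^{-H-G-1}\sum_{i=1}^nX^\circ_{1,n}(t,i)X^\circ_{2,n}(t,i),\qquad c_{n,m}(s)=\E\varphi_n(0)\varphi_m(s).
\]
The $\varphi_n$ are centred and jointly stationary. Put
\begin{equation}
Z(n)=\frac1{\sqrt J}\sum_{l=0}^{J-1}\varphi_n(ln)=\frac{\sqrt J\,F^2_{DCCA}(n)}{n^{H+G}},\qquad
S(n)=\frac1{\sqrt{Nn}}\sum_{t=0}^{N-1}\varphi_n(t),\qquad W(n)=Z(n)-S(n).
\end{equation}
The auxiliary variable $S(n)$ involves times up to $2N$.

\subsection{Single windows}

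\begin{Prop}
For $n\le m$,
\begin{equation}\label{eq:sum}
\sum_s(1+s^2/m^2)\,|c_{n,m}(s)|\le Cn .
\end{equation}
If also $m\le2n$, then
\begin{equation}\label{eq:local}
|c_{n,m}(s)|\le C(1+|s|/n)^{-2},\qquad\|\varphi_m(t')-\varphi_n(t)\|_2\le C\,\frac{m-n+|t'-t|}n .
\end{equation}
\end{Prop}
\begin{proof}
Let $\mathbb P_d$ be the $n\times n$ projection onto polynomials of degree at most $d$. The normalized Gram matrix of the functions $(i/n)^k$, $k\le d$, is within $O(1/n)$ of an invertible limit. So the entries of $\mathbb P_d$ are $O(1/n)$. We have
\[
X^\circ_{j,n}(t,i)=\sum_{s=1}^n\psi_{n,i}(s)Y_j(t+s),\qquad\psi_{n,i}(s)=1_{\{i\ge s\}}-\sum_{k\ge s}\mathbb P_d(i,k).
\]
The filter $\psi_{n,i}$ is bounded and has bounded total variation. It sums to zero because $d\ge1$. Hence, for $|\lambda|\le\pi$,
\[
|\widehat\psi_{n,i}(\lambda)|\le C\min(n^2|\lambda|,|\lambda|^{-1}),\qquad|\widehat\psi_{n,i}'(\lambda)|\le C\min(n^2,n|\lambda|^{-1}).
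\]
With $\chi(x)=\min(|x|,x^{-2})$, and since $1/2\le H_j<1$, this gives
\begin{equation}\label{eq:spec}
n^{-2H_j}|\widehat\psi_{n,i}(\lambda)|^2f_j(\lambda)\le Cn\chi(n\lambda).
\end{equation}

Let $q_j=(nm)^{-H_j}\overline{\widehat\psi_{n,i}}\,\widehat\psi_{m,k}f_j$ and $\varrho_j(s)=\int e^{is\lambda}q_j\,d\lambda$. By independence, $c_{n,m}(s)$ is the average of $\varrho_1(s)\varrho_2(s)$ over $i\le n$ and $k\le m$. By (A2),
\[
|q_j|\le C\sqrt{nm\,\chi(n\lambda)\chi(m\lambda)},\qquad|q_j'|\le C(m+|\lambda|^{-1})\sqrt{nm\,\chi(n\lambda)\chi(m\lambda)} .
\]
So $\int|q_j|^2\le Cn$ and $\int|q_j'|^2\le Cnm^2$. Parseval's identity and the Cauchy--Schwarz inequality give \eqref{eq:sum}. If $m\le2n$, then also $\int|q_j|\le C$ and $\int|q_j'|\le Cn$. Thus $|\varrho_j(s)|\le C(1+|s|/n)^{-1}$, which gives the first part of \eqref{eq:local}.

For the second part we may assume that $\delta=(m-n+|t'-t|)/n$ lies in $[1/n,2]$. The variable $n^{H+G}\varphi_n(0)$ is the bilinear form in $Y_1,Y_2$ with kernel
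\[
K_n(s,s')=\frac1n\sum_i\psi_{n,i}(s)\psi_{n,i}(s')=K(s/n,s'/n)+O(1/n).
\]
The function $K$ is Lipschitz and vanishes on the boundary of the unit square, so its extension by zero is Lipschitz. The kernels of the two windows therefore differ by $O(\delta)$ on a square of side $O(n)$, and agree elsewhere. On an interval of length $O(n)$, the covariance matrix of $Y_j$ has norm at most $C\sup_{|\lambda|>1/n}f_j+Cn\int_{|\lambda|<1/n}f_j\le Cn^{2H_j-1}$. Hence the difference of the two forms has variance at most $C\delta^2n^{2H+2G}$. The change of normalization contributes a further $O(\delta)$.
\end{proof}

\subsection{Sums over windows}

Put $r_{n,m}=(nm)^{-1/2}\sum_sc_{n,m}(s)$.

\begin{Prop}\label{prop:cov}
The function $r$ is continuous and positive, and $0<\sigma,\tau<\infty$. The variances of $Z(n)$ and $S(n)$ are bounded. Moreover:
\begin{enumerate}
\item[(i)] $0\le r_{n,m}\le Ce^{-|\log(n/m)|/2}$, and $r_{n,m}\ge c$ if $n/2\le m\le2n$. Also $r_{n,m}-r(\log(n/m))\to0$ as $\min(n,m)\to\infty$.
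\item[(ii)] Both $\cov(Z(n),S(m))$ and $\cov(S(n),S(m))$ equal $r_{n,m}+O(\sqrt{nm}/N)$.
\item[(iii)] As $n,J_n\to\infty$, we have $\var W(n)\to\sigma^2$ and $n^{-2H_j}\E F^2_{X_j,X_j}(n)\to1$.
\item[(iv)] If $m=(1+\delta)n$ with $0<\delta\le1$, then $|\cov(W(n),W(m))|\le C(\delta^{1/2}+D(n,m)^{-1})$.
\item[(v)] In the setting of (iv), $\var(S(n)-S(m))\le C\delta\le CD(n,m)$. If $J_n=J_m$, then also $\var(Z(n)-Z(m))\le CD(n,m)$.
\end{enumerate}
\end{Prop}
\begin{proof}
The variances are bounded by \eqref{eq:local}.

(i) Let $\Psi_n=n^{-1}\sum_i|\widehat\psi_{n,i}|^2$ and $h_n=n^{-H-G-1/2}\Psi_n\sqrt{2\pi f_1f_2}$ on $[-\pi,\pi]$. Parseval's identity gives $r_{n,m}=\int h_nh_m$. This is positive, because $\Psi_n$ is a non-zero trigonometric polynomial when $n\ge d+2$. The upper bound is \eqref{eq:sum}. By the convergence of $K_n$ and by \eqref{eq:spec}, $n^{-1/2}h_n(\lambda/n)\to h(\lambda)$ with dominating function $C\chi$, hence in $L^2(\mathbb R)$. This proves the stated convergence. The function $\Psi$ is analytic and not identically zero, so $h>0$ almost everywhere. Thus $r$ is continuous and positive, and $r(u)\le Ce^{-|u|/2}$. The bound $r_{n,m}\ge c$ and the claim about $\tau$ follow.

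(ii) Fix $t\in[0,N)$ and let $t^*=\min(t,N-t)$. By \eqref{eq:sum}, extending $\sum_{t'=0}^{N-1}c_{n,m}(t'-t)$ to all integers $t'$ changes it by at most
\[
C\min(n,m)\big(1+t^*/\max(n,m)\big)^{-2}.
\]
The sum of this bound over $t=0,n,\dots,(J-1)n$ is $O(m)$, and its sum over all $t$ is $O(nm)$. Divide by $\sqrt{JNm}$ and by $N\sqrt{nm}$ respectively. In the first case the main term is $\sqrt{Jn/N}\,r_{n,m}$, which is $r_{n,m}+O(\sqrt{nm}/N)$ by (i).

(iii) By \eqref{eq:spec} and dominated convergence, $n^{-2H_j}\int\Psi_nf_j\to\int\Psi p_{H_j}=1$. In the same way,
\[
c_{n,n}([xn])\to c(x):=\iint|\widehat K(\lambda,\nu)|^2e^{i(\lambda-\nu)x}p_H(\lambda)p_G(\nu)\,d\lambda\,d\nu=\int e^{i\omega x}g(\omega)\,d\omega,
\]
with dominating function $C\chi(\lambda)\chi(\nu)$. Both $c$ and $g$ are continuous and $O((1+x^2)^{-1})$. By \eqref{eq:local} and Poisson summation,
\[
\var Z(n)=\sum_{|l|<J}(1-|l|/J)\,c_{n,n}(ln)\to\sum_{l\in\mathbb Z}c(l)=2\pi\sum_{k\in\mathbb Z}g(2\pi k)=r(0)+\sigma^2 .
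\]
Now (i) and (ii) give $\var W(n)\to\sigma^2$.

Suppose that $\sigma=0$. Then $\widehat K(\lambda,\lambda-2\pi k)=0$ for all $\lambda$ and all $k\ne0$. Fourier inversion in $\lambda$ gives $\int_0^1K(y,y)e^{2\pi iky}dy=0$ for $k\ne0$, so $K(y,y)$ is constant. This contradicts $K(0,0)=0<K(\frac12,\frac12)$.

(iv) Let $\bar c(s)=\sum_{l\in\mathbb Z}c_{n,m}(s-ln)$. This function has period $n$ and mean $\sqrt{m/n}\,r_{n,m}$. By \eqref{eq:local} it is bounded, and for $|s-s'|\le n$,
\[
|\bar c(s)-\bar c(s')|\le C\sum_{l\ge1}\min(|s-s'|/n,\ l^{-2})\le C(|s-s'|/n)^{1/2}.
\]
Using \eqref{eq:local} again to control the ends of the sample,
\[
\cov(Z(n),Z(m))=\frac1{\sqrt{J_nJ_m}}\sum_{l=0}^{J_m-1}\bar c\big(l(m-n)\big)+O\Big(\frac{\log2J_n}{J_n}\Big).
\]
This is a Riemann sum whose step is $\delta$ periods and whose range is $J_m\delta\asymp D(n,m)$ periods. It therefore equals $r_{n,m}+O(\delta^{1/2}+D(n,m)^{-1})$. The other errors are absorbed, since $\delta^{1/2}+(J_n\delta)^{-1}\ge J_n^{-1/3}$. Combine this with (ii).

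(v) By \eqref{eq:local}, the process $\varphi_m-\varphi_n$ has covariance at most $C\min(\delta^2,(1+|s|/n)^{-2})$ in modulus at lag $s$. The sum over $s$ is $O(n\delta)$, which gives the first claim; note that $\delta\le D(n,m)$. If $J_n=J_m=J$, then $J\delta\le D(n,m)<1$. The variables $\varphi_m(lm)-\varphi_n(ln)$, $0\le l<J$, then have covariances at most $C\min(D(n,m)^2,(1+|l-l'|)^{-2})$ in modulus. Summation gives the second claim.
\end{proof}

\subsection{The coefficients as bilinear forms}

Write $Z(n)=\langle\xi_1,A_n\xi_2\rangle$ and $S(n)=\langle\xi_1,B_n\xi_2\rangle$, with finite-rank operators $A_n,B_n$ on $\ell^2$. Covariances of such forms are Hilbert--Schmidt inner products of the operators. Let $e_k$ be the standard basis.

\begin{Prop}\label{prop:op}
We have $\|A_n\|+\|B_n\|\le CJ^{-1/2}$, $\ \|A_n^*e_k\|\le CLN^{-1/4}$ and $\|B_n^*e_k\|\le CN^{-1/2}$.

There are also $\theta_1,\theta_2\in\ell^2$, depending on $N$ but not on $n$, with $\|\theta_j\|\le C$ and $|\theta_j|_\infty\le CN^{-1/2}$, such that for all $n$
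\begin{equation}\label{eq:trend}
\langle\theta_1,A_n\theta_2\rangle\ge cJ^{\nu_0}u_J^2,\qquad\|A_n^*\theta_1\|+\|A_n\theta_2\|\le Cu_J .
\end{equation}
Here $u_J=J^{\max(H,G)-d-1}$ and $\nu_0=\frac12-|H-G|>0$.
\end{Prop}
\begin{proof}
Let $U_{j,i}$ map $\xi_j$ to the vector $(n^{-H_j}X^\circ_{j,n}(ln,i))_{0\le l<J}$. Then
\[
A_n=J^{-1/2}n^{-1}\sum_iU_{1,i}^*U_{2,i}.
\]
By \eqref{eq:spec}, the subsampled residual process has spectral density at most $C\sum_k\chi(\omega+2\pi k)\le C$. So $\|U_{j,i}\|\le C$ and $\|A_n\|\le CJ^{-1/2}$. Each entry of $U_{1,i}$ is at most $C\int_{-\pi}^\pi\sqrt{n\chi(n\lambda)}\,d\lambda\le CLn^{-1/2}$ in modulus. Hence $\|A_n^*e_k\|\le C\min(Ln^{-1/2},J^{-1/2})\le CLN^{-1/4}$.

The same representation holds for $B_n$, with prefactor $(Nn)^{-1/2}$ in place of $J^{-1/2}$ and without subsampling. By \eqref{eq:spec}, the corresponding maps have norm $O(\sqrt n)$ and columns of norm $O(1)$. The bounds on $B_n$ follow.

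Take a smooth compactly supported $\Theta$ with $\Theta(x)=x^d$ on $[0,1]$. Define $\theta_j$, by division of Fourier transforms, through $(\alpha_j*\theta_j)(t)=N^{H_j-1}\Theta(t/N)$. By (A2),
\[
|\widehat\theta_j(\lambda)|\le CN^{H_j}|\lambda|^{H_j-1/2}(1+N|\lambda|)^{-3}\le C\sqrt N(1+N|\lambda|)^{-2},
\]
which gives the two norm bounds. With input $\theta_j$, the series $X_j$ is a polynomial on $[1,N]$ with leading term $N^{H_j-d-1}t^{d+1}/(d+1)$. In every window its residual is therefore $N^{H_j-d-1}/(d+1)$ times the residual of $i^{d+1}$. The latter has mean square $\asymp n^{2d+2}$ for $n\ge d+2$. So $\langle\theta_1,A_n\theta_2\rangle\asymp J^{1/2+H+G-2d-2}$ and $n^{-1}\sum_i\|U_{j,i}\theta_j\|\le CJ^{1/2+H_j-d-1}$. These give \eqref{eq:trend}.
\end{proof}

\section{Theory}

\subsection{Reduction to bounded innovations}

\begin{Prop}\label{prop:trunc}
There is $M=N^{o(1)}$ with the following property. The innovations can be replaced by truncated and standardized versions, bounded by $M$ and with each moment bounded uniformly in $N$, so that w.o.p.\ every $Z(n)$ and every $F^2_{X_j,X_j}(n)$ changes by at most $1/N$. After the replacement, w.o.p.,
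\begin{gather}
|A_n\xi_2|_\infty\le N^{-1/5}\quad\text{and}\quad|B_n\xi_2|_\infty\le N^{-2/5}\quad\text{for all }n,\label{eq:sup}\\
n^{-2H_j}F^2_{X_j,X_j}(n)=1+o(1)\quad\text{uniformly on any bulk range}.\label{eq:dfa}
\end{gather}
\end{Prop}
\begin{proof}
Let $\xi$ be an innovation. Integrating the tail bound in (A3) gives $\|\xi\|_q=e^{o(q)}$. Fix $\eta>0$ and $k\ge1$, and put $q=kL$. For every fixed $p\ge1$,
\[
\|\xi1_{\{|\xi|>N^\eta\}}\|_q\le N^{-\eta(p-1)}\|\xi\|_{pq}^p=N^{-\eta(p-1)+o(1)} .
\]
So the standardization $\xi'$ of $\xi1_{\{|\xi|\le N^\eta\}}$ satisfies $\|\xi-\xi'\|_q\le N^{-20}$ for large $N$. Let $Y_j'$ be the corresponding series. By symmetrization and Khintchine's inequality, $\|\sum x_i\zeta_i\|_q\le C\sqrt q\,\|x\|\,\|\zeta_0\|_q$ for i.i.d.\ centred $\zeta_i$. Markov's inequality now shows that $|Y_j(t)|\le N^2$ and $|Y_j(t)-Y_j'(t)|\le N^{-10}$ for all $1\le t\le N$, except with probability at most $4Ne^{-kL^2}$. On this event the statistics change by at most $1/N$. Finally, let $\eta\to0$ and $k\to\infty$ slowly enough.

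For \eqref{eq:sup}, apply (I2) to each coordinate and sum the bounds. The sum is at most $\exp(-N^c)$, because the squared row norms have a bounded sum and each is small by Proposition~\ref{prop:op}. The left side of \eqref{eq:dfa} is a quadratic form whose operator, $(nJ)^{-1}\sum_iU_{j,i}^*U_{j,i}$, is positive with trace $1+o(1)$ and norm $O(1/J)$. Its Hilbert--Schmidt norm is thus $O(J^{-1/2})$, and (I2) applies.
\end{proof}

From now on the innovations are the truncated ones. Their covariances are unchanged. By \eqref{eq:dfa}, w.o.p.\ $\sqrt{J_n}\rho_{DCCA}(n)=(1+o(1))Z(n)$ on any bulk range. All bounds below are proved with a margin of order $\sqrt L$ in $Z(n)$, and all the probabilities in question turn out to be at least $e^{-CL^2}$. The bounds therefore transfer to the original data.

\subsection{The rough component always has low values}

Fix $\eta>0$. A \emph{cluster} is a set of window sizes, contained in an interval $[m,m(1+N^{-\eta})]\subset[N^\eta,N^{1-\eta}]$, whose distinct elements satisfy $D(n,n')\ge N^\eta$.

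\begin{Prop}\label{prop:cluster}
Let $\mathcal C$ be a cluster with $|\mathcal C|\ge N^{s+\eta}$, where $\eta\le s\le1$. Then w.o.p.
\[
\min_{n\in\mathcal C}W(n)\le-\sigma\sqrt{2sL},\qquad\frac1{|\mathcal C|}\sum_{n\in\mathcal C}|W(n)|\le\sigma+1 .
\]
\end{Prop}
\begin{proof}
Put $z_n=(A_n-B_n)\xi_2$, so that $W(n)=\langle\xi_1,z_n\rangle$. The quadratic form $\langle z_n,z_{n'}\rangle$ has mean $\cov(W(n),W(n'))$. By Proposition~\ref{prop:op}, its operator has Hilbert--Schmidt norm $O(N^{-\eta/2})$. Proposition~\ref{prop:cov}(iii),(iv), together with (I2) and \eqref{eq:sup}, shows that w.o.p., for all distinct $n,n'\in\mathcal C$,
\begin{equation}\label{eq:gram}
\|z_n\|^2=\sigma^2+o(1),\qquad|\langle z_n,z_{n'}\rangle|\le N^{-\eta/3},\qquad|z_n|_\infty\le2N^{-1/5}.
\end{equation}
Fix such a $\xi_2$; the rest of the proof is conditional on it. Let $t=\sigma\sqrt{2sL}$. Applying (I1) to $-W(n)$ and to $-W(n)-W(n')$ gives, uniformly,
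\[
\Pr\big(W(n)<-t-1\big)=N^{-s+o(1)},\qquad\Pr\big(W(n)<-t-1,\ W(n')<-t-1\big)\le N^{-2s+o(1)} .
\]

Choose $p=\lceil N^{\eta/2}\rceil$ disjoint groups $\mathcal C_1,\dots,\mathcal C_p\subset\mathcal C$, each of size $\lceil N^s\rceil$. In one group, the number of $n$ with $W(n)<-t-1$ has mean at least $N^{-o(1)}$ and second moment at most $N^{o(1)}$. By the Cauchy--Schwarz inequality it is positive with probability at least $N^{-o(1)}$. Hence the function
\[
\Phi(\xi_1)=\frac1p\sum_{i=1}^p\max_{n\in\mathcal C_i}\big(-\langle\xi_1,z_n\rangle-t\big)_+
\]
has mean at least $N^{-o(1)}$. It is a maximum of affine functions, each with gradient $-p^{-1}$ times a sum of at most $p$ distinct vectors $z_n$. By \eqref{eq:gram} it is convex with squared Lipschitz constant at most $C/p+N^{-\eta/3}$. Now (I4) gives $\Pr(\Phi=0)\le C\exp(-N^{\eta/3-o(1)})$, which proves the first claim.

The average of $|W(n)|$ over $\mathcal C$ is also convex in $\xi_1$, with the same Lipschitz bound, and its mean is at most $\sigma+o(1)$. So (I4) proves the second claim too.
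\end{proof}

\begin{Prop}\label{prop:wall}
Let $[N^{a_0},N^{b_0}]$ be a bulk range, and let $0\le\gamma<\min(a_0,\mu)$ and $\varepsilon>0$. For a sufficiently small $\eta>0$, put $I_m=\D_\mu\cap[m,m(1+N^{-\eta})]$. Then w.o.p., for every integer $m$ in the range, at least $[N^\gamma]$ sizes $n\in I_m$ satisfy
\[
Z(n)\le S(m)-\big(\sigma\sqrt{2\ell(v_m)}-\varepsilon\big)\sqrt L,
\]
and the average of $|W(n)|$ over $I_m$ is at most $\sigma+1$.
\end{Prop}
\begin{proof}
Consecutive elements of $I_m$ differ by an amount comparable to $\Delta=\max(1,mN^{-\mu})$. Let
\[
q=\max\big([N^\gamma],\ \lceil Cm^2N^{\eta-1}/\Delta\rceil\big),
\]
and split $I_m$ into $q$ classes by taking every $q$-th element. If $C$ is large and $\eta$ is small, each class is a cluster. Each has at least $cmN^{-\eta}/(q\Delta)\ge c'N^{\ell(v_m)-2\eta}$ elements. Since $\ell$ is bounded away from zero on $[a_0,b_0]$, Proposition~\ref{prop:cluster} applies to every class with $s=\ell(v_m)-4\eta$. Finally, $|S(n)-S(m)|\le1$ on $I_m$ w.o.p., by Proposition~\ref{prop:cov}(v) and (I2).
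\end{proof}

\subsection{The cost of raising the smooth component}

Let $\delta_0=1/(16(d+1))$. Call weights $\beta_m\ge0$, $d+2\le m\le NL^{-\delta_0}$, \emph{admissible} if their sum over each octave $[n,2n]$ is $O(\sqrt L)$. Define
\[
T_\beta=\sum_m\beta_mS(m)=\langle\xi_1,B\xi_2\rangle,\qquad\Pi_\beta(n)=\sum_m\beta_mr_{n,m}\ge0,\qquad\mathcal E_\beta=\sum_n\beta_n\Pi_\beta(n),
\]
where $B=\sum\beta_mB_m$. Propositions~\ref{prop:cov}(ii) and~\ref{prop:op} give
\begin{equation}\label{eq:B}
\|B\|\le CL^{(1-\delta_0)/2},\qquad\|B\|_{\HS}\le CL^{3/2},\qquad\|B\|^2_{\HS}=\mathcal E_\beta+o(L).
\end{equation}
They also show that $\cov(Z(n),T_\beta)$ and $\cov(S(n),T_\beta)$ equal $\Pi_\beta(n)+o(\sqrt L)$, uniformly in $n$.

The main example is $\beta_m=\sqrt L\,w(v_m)/m$, with $w\ge0$ bounded and piecewise continuous on $[0,1]$. By Proposition~\ref{prop:cov}(i) and dominated convergence,
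\begin{equation}\label{eq:w}
\mathcal E_\beta=\Big(\tau^2\int_0^1w^2+o(1)\Big)L^2,\qquad\Pi_\beta(n)=\big(\tau^2w(v_n)+o(1)\big)\sqrt L .
\end{equation}
The second relation is asserted for continuous $w$, uniformly on any bulk range.

\begin{Prop}\label{prop:tail}
Let $\beta$ be admissible and supported in a bulk range, with $\mathcal E_\beta\ge cL$. For $0<t\le L^3$,
\[
\Pr(T_\beta>t)\le\exp\Big(-(1-o(1))\frac{t^2}{2\mathcal E_\beta}\Big)+e^{-kL^2}
\]
for every fixed $k$ and large $N$.
\end{Prop}
\begin{proof}
Here $\|B\|\le N^{-c}$. By (I2), \eqref{eq:sup} and \eqref{eq:B}, w.o.p.\ $\|B\xi_2\|^2=(1+o(1))\mathcal E_\beta$ and $|B\xi_2|_\infty\le N^{-1/3}$. Apply (I1) given $\xi_2$.
\end{proof}

\begin{Prop}\label{prop:tilt}
Let $\beta$ be admissible and let $\Lambda$ be either $0$ or $L^{1/8}$. Fix $\varepsilon>0$, a bulk range $[N^{a_0},N^{b_0}]$, $\mu\in[0,1]$ and $0\le\gamma\le\min(a_0,\mu)$. There is a law $\Q$ for $(\xi_1,\xi_2)$, with relative entropy at most
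\[
(\tfrac12+o(1))\mathcal E_\beta+o(L)+CL\Lambda^2,
\]
under which the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $Z(n)\ge\Pi_\beta(n)-C_0\sqrt L$ for all $n$, where $C_0$ depends only on the model and $d$.
\item[(b)] $Z(n)\ge\Pi_\beta(n)-(\sigma\sqrt{2\ell(v_n)}+\varepsilon)\sqrt L$ for $n\in\D_\mu\cap[N^{a_0},N^{b_0}]$, with fewer than $[N^\gamma]$ exceptions.
\item[(c)] If $\Lambda\ne0$, then $Z(n)\ge\sqrt L$ for all $n>NL^{-\delta_0}$.
\item[(d)] If $\Lambda=0$, then $S(n)\ge\Pi_\beta(n)-\varepsilon\sqrt L$ for all $n$.
\end{enumerate}
\end{Prop}
\begin{proof}
\emph{Part I: the change of measure.} Let $|z|\le N^{-1/4}$. Multiplying the law of an innovation $\xi$ by the density $1+z\xi$ gives a law with mean $z$, variance $1+O(z)$ and bounded moments. Its relative entropy is $(\frac12+o(1))z^2$, since $M|z|\to0$.

Under $\Q$, use these densities to give $\xi_2$ independent coordinates and mean $\Lambda\theta_2$. Put $\tilde\xi_2=\xi_2-\Lambda\theta_2$. Given $\xi_2$, let $\xi_1$ have independent coordinates. If $|B\tilde\xi_2|_\infty\le N^{-1/3}$, give it the mean $B\tilde\xi_2+\sqrt L\Lambda\theta_1$; otherwise leave its law unchanged. Let $\tilde\xi_1$ be $\xi_1$ minus its conditional mean. The chain rule for relative entropy and \eqref{eq:B} give the stated bound.

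The proof of \eqref{eq:sup} applies to $\tilde\xi_2$, so the first case has $\Q$-probability tending to one. In that case $Z(n)=\widetilde Z(n)+Z_1(n)+Z_2(n)$, where
\begin{align*}
\widetilde Z(n)&=\langle\tilde\xi_1,A_n\tilde\xi_2\rangle,\qquad Z_1(n)=\langle B\tilde\xi_2,A_n\tilde\xi_2\rangle,\\
Z_2(n)&=\sqrt L\Lambda^2\langle\theta_1,A_n\theta_2\rangle+\sqrt L\Lambda\langle\theta_1,A_n\tilde\xi_2\rangle+\Lambda\langle\tilde\xi_1+B\tilde\xi_2,A_n\theta_2\rangle .
\end{align*}
Define $\widetilde S$ and $\widetilde W$ in the same way as $\widetilde Z$.

We apply Lemma~\ref{lem:chain} several times below, with a small exponent $\varepsilon_1$. Its moment hypotheses follow from (I3), used first conditionally on $\xi_2$ whenever $\tilde\xi_1$ occurs. The increments are controlled by Proposition~\ref{prop:cov}(v), which gives $\|A_n-A_m\|_{\HS}+\|B_n-B_m\|_{\HS}\le CD(n,m)^{1/2}$ when $J_n=J_m$. All statements below hold with $\Q$-probability tending to one.

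\emph{Part II: the drift.} The coordinates of $\tilde\xi_2$ have variance $1+O(N^{-1/4})$. So $Z_1(n)$ has mean $\operatorname{trace}(B^*A_n)+o(1)=\Pi_\beta(n)+o(\sqrt L)$. By \eqref{eq:B},
\[
\|B^*A_n\|_{\HS}\le C\min\big(L^{(1-\delta_0)/2},\ L^{3/2}J^{-1/2}\big).
\]
For small $\varepsilon_1$, this bound times $(JL)^{\varepsilon_1}$ is $o(\sqrt L)$: use the first term for $J\le L^4$ and the second otherwise. By Lemma~\ref{lem:chain}, $Z_1(n)=\Pi_\beta(n)+o(\sqrt L)$ uniformly in $n$. The same argument applies with $B_n$ in place of $A_n$.

\emph{Part III: the trend.} If $\Lambda=0$ then $Z_2=0$. Otherwise \eqref{eq:trend}, \eqref{eq:B} and Lemma~\ref{lem:chain} give
\[
Z_2(n)\ge\sqrt L\,\Big(cJ^{\nu_0}(\Lambda u_J)^2-C\Lambda u_J(JL)^{\varepsilon_1}\Big)\quad\text{for all }n.
\]
If $J\le L^{\delta_0}$, then $\Lambda u_J\ge L^{1/16}$, so $Z_2(n)\ge c'L^{5/8}$. If $J>L^{\delta_0}$, minimizing the quadratic in $\Lambda u_J$ gives $Z_2(n)\ge-C\sqrt L(JL)^{2\varepsilon_1}J^{-\nu_0}$. This is $-o(\sqrt L)$ for small $\varepsilon_1$.

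\emph{Part IV: a crude bound on the noise.} For $J\le L^2$, Lemma~\ref{lem:chain} gives $|\widetilde Z(n)|\le\sqrt L$. Since $\|A_n^*A_n\|_{\HS}\le CJ^{-1/2}$, it also gives $\|A_n\tilde\xi_2\|^2\le C$ whenever $J>L^2$. Now use \eqref{eq:sup}, apply (I1) given $\xi_2$, and take a union bound over $n$. This yields $|\widetilde Z(n)|\le(C_0-1)\sqrt L$ for all $n$. With Parts II and III, it proves (a) and (c).

Apply (I5) to $\widetilde S$, indexed by $\log n$, on each of the $O(L)$ octaves. This gives $\|\max_n|\widetilde S(n)|\|_4\le CL^{1/4}$. Thus $\max_n|\widetilde S(n)|=o(\sqrt L)$, and (d) follows.

\emph{Part V: a sharp bound on the noise.} By (I2), $\|(A_n-B_n)\tilde\xi_2\|^2=\sigma^2+o(1)$ throughout the bulk range. For such $\xi_2$, also satisfying \eqref{eq:sup}, (I1) gives an $\varepsilon_2>0$ with
\begin{equation}\label{eq:onepoint}
\Q\Big(\widetilde W(n)<-\big(\sigma\sqrt{2s}+\varepsilon/2\big)\sqrt L\ \Big|\ \xi_2\Big)\le N^{-s-2\varepsilon_2}
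\end{equation}
for all $n$ in the range and all $s\in[0,1]$. We use this in two ways.

First take $s=\min(v_n,\mu)-\gamma$. An octave $[n,2n]$ contains at most $C\min(n,N^\mu)$ elements of $\D_\mu$. So the expected number of $n\in\D_\mu$ in the range at which the event in \eqref{eq:onepoint} occurs is $O(LN^{\gamma-2\varepsilon_2})$. By Markov's inequality there are fewer than $[N^\gamma]$ such $n$.

Next take $s=1-v_n$, so that $N^{-s}\le1/J$. Cut each range $[J,J+1)$ of $N/n$ into $\lceil N^{\varepsilon_2}\rceil$ equal pieces. From each piece which contains a size in the bulk range, choose one such size. The event in \eqref{eq:onepoint} occurs at some chosen size with probability $O(LN^{-\varepsilon_2})$. By (I5), the oscillation of $\widetilde W$ on a piece has $L^k$ norm at most $C_kN^{-\varepsilon_2/2}$. At most $N$ pieces are occupied, so for large $k$ a union bound shows that all these oscillations are below $1$. Hence $\widetilde W(n)\ge-(\sigma\sqrt{2(1-v_n)}+\varepsilon/2)\sqrt L-1$ throughout the range.

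Since $\ell(v_n)$ is the smaller of the two values of $s$, these bounds and Parts II--IV prove (b).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:stat}]
For Theorem~\ref{thm:main} take $x=\gamma=0$. Let $\Omega$ be the event in question, and put
\[
y(v)=x+\sigma\sqrt{2\ell(v)},\qquad I=\int_a^by_+^2 .
\]
Both theorems assert that $L^{-2}\log\Pr(\Omega)\to-I/2\tau^2$.

\emph{Upper bound.} We may assume $I>0$, and then $\mu>0$. Fix $a<a_0<b_0<b$ such that $I_0=\int_{a_0}^{b_0}y_+^2>0$, and a small $\varepsilon>0$. After intersection with an event of overwhelming probability, $\Omega$ is contained in the event
\begin{equation}\label{eq:relaxed}
\#\big\{n\in\D_\mu\cap[N^a,N^b]:Z(n)\le(x-\varepsilon)\sqrt L\big\}<[N^\gamma].
\end{equation}
If \eqref{eq:relaxed} and the conclusion of Proposition~\ref{prop:wall} both hold, then
\begin{equation}\label{eq:high}
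S(m)\ge\big(y(v_m)-2\varepsilon\big)\sqrt L\quad\text{for all }m\in[N^{a_0},N^{b_0}].
\end{equation}
Take $w=y_+1_{[a_0,b_0]}$. Then \eqref{eq:high} implies $T_\beta>(I_0-C\varepsilon)L^2$, while $\mathcal E_\beta=(\tau^2I_0+o(1))L^2$. By Proposition~\ref{prop:tail}, the event \eqref{eq:relaxed} has probability at most
\[
\exp\Big(-\Big(\frac{(I_0-C\varepsilon)^2}{2\tau^2I_0}-o(1)\Big)L^2\Big).
\]
Let $\varepsilon\to0$, $a_0\to a$ and $b_0\to b$.

\emph{Lower bound in Theorem~\ref{thm:stat}.} Choose a continuous $w\ge0$ with $\tau^2w\ge y_++3\varepsilon$ on $[a,b]$ and $\tau^4\int_0^1w^2\le I+C\varepsilon$. Apply Proposition~\ref{prop:tilt} with $\Lambda=0$ on the range $[N^a,N^b]$. By (b) and \eqref{eq:w}, with $\Q$-probability tending to one, $Z(n)>(x+\varepsilon)\sqrt L$ on $\D_\mu\cap[N^a,N^b]$ with fewer than $[N^\gamma]$ exceptions. By (I6) and Proposition~\ref{prop:trunc},
\[
\log\Pr(\Omega)\ge-\frac{I+C\varepsilon+o(1)}{2\tau^2}L^2 .
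\]
Let $\varepsilon\to0$.

\emph{Lower bound in Theorem~\ref{thm:main}.} Require in addition that $w\ge C_1$ on $[0,2\varepsilon]\cup[1-2\varepsilon,1]$, for a constant $C_1$ to be chosen. This increases $\int w^2$ by $O(\varepsilon)$. Apply Proposition~\ref{prop:tilt} with $\Lambda=L^{1/8}$ on the range $[N^\varepsilon,N^{1-\varepsilon}]$. The extra entropy is $O(L^{5/4})=o(L^2)$. There are three kinds of $n\in\D_\mu\cap[N^a,N^b]$.
\begin{itemize}
\item If $N^\varepsilon\le n\le N^{1-\varepsilon}$, then (b) gives $Z(n)>\varepsilon\sqrt L$.
\item If $n\le NL^{-\delta_0}$ lies outside that range, keep only the terms $m\in[n/2,2n]$ in $\Pi_\beta(n)$. Proposition~\ref{prop:cov}(i) gives $\Pi_\beta(n)\ge cC_1\sqrt L$, with $c$ depending only on the model and $d$. Choose $C_1=(C_0+1)/c$. Then (a) gives $Z(n)\ge\sqrt L$.
\item If $n>NL^{-\delta_0}$, then (c) gives $Z(n)\ge\sqrt L$.
\end{itemize}
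Conclude by (I6) as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decades}]
Since $r$ is continuous and positive, a minimizing measure $\varpi$ exists and $\capa=\capa(R)$ is finite. Perturbing $\varpi$ towards a point mass shows that
\[
\int r(u-u')\,\varpi(du')\ge1/\capa\quad\text{for all }u\in[0,\log R].
\]
Put $y=\sigma\sqrt{2\min(a,1-a,\mu)}$ and $y'=y+2\varepsilon$, with $\varepsilon$ small. Take $\gamma=0$ and $a_0<a<b_0$, and let $\eta$ be as in Proposition~\ref{prop:wall}. Choose integers $m(u)$ such that $m(u)/(N^ae^u)\to1$ uniformly on $[0,\log R]$ and $I_{m(u)}\subset[N^a,RN^a]$. Let $\beta$ be $y'\capa\sqrt L$ times the image of $\varpi$ under $u\mapsto m(u)$. By Proposition~\ref{prop:cov}(i),
\[
\mathcal E_\beta=(y'^2\capa+o(1))L,\qquad\Pi_\beta(n)\ge(y'-o(1))\sqrt L\quad\text{on }[N^a,RN^a].
\]
Proposition~\ref{prop:tilt}(b) with $\Lambda=0$, together with (I6), bounds the probability below by $N^{-y'^2\capa/2-o(1)}$.

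Conversely, positivity and the conclusion of Proposition~\ref{prop:wall} force $S(m(u))>(y-2\varepsilon)\sqrt L$ for all $u$. Then $T_\beta>(y-2\varepsilon)y'\capa\cdot L$. Proposition~\ref{prop:tail} bounds the probability above by $N^{-(y-2\varepsilon)^2\capa/2+o(1)}$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Use the notation of the upper bound in Theorem~\ref{thm:main}, with $\mu=1$. Since $\Pr(\Omega)=\exp(-(I/2\tau^2+o(1))L^2)$, an event of overwhelming probability has conditional probability tending to one. In particular this applies to the conclusion of Proposition~\ref{prop:wall}, and so \eqref{eq:high} holds with conditional probability tending to one.

Since $(I+\varepsilon)^2/I_0>I$, Proposition~\ref{prop:tail} gives $\Pr(T_\beta>(I+\varepsilon)L^2)=o(\Pr(\Omega))$. So, with conditional probability tending to one,
\[
\frac1L\sum_{N^{a_0}\le m\le N^{b_0}}\frac{y(v_m)}m\Big(\frac{S(m)}{\sqrt L}-y(v_m)+2\varepsilon\Big)\le I-I_0+C\varepsilon,
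\]
and every term of the sum is non-negative. The right side can be made arbitrarily small. For the random size $n$, the variable $v_n$ is asymptotically uniform on $[a,b]$, and $y>0$ on $(a,b)$. Hence $S(n)/(y(v_n)\sqrt L)\to1$ in conditional probability.

Cover $[N^{a_0},N^{b_0}]$ by consecutive disjoint sets $I_m$. On each of them the weights $1/n$ are comparable, and the average of $|W|$ is at most $\sigma+1$. So $W(n)/\sqrt L\to0$ in conditional probability. Therefore
\[
\frac{Z(n)}{\sigma\sqrt{2\log\min(n,N/n)}}\longrightarrow1 .
\]
With \eqref{eq:dfa} this is the first claim. The size $[Rn]$ lies in the range with probability tending to one, and it takes each value $m$ with probability $O(1/(mL))$. The same limit thus holds at $[Rn]$. Dividing the two limits gives the second claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:checks}}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
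The overlapping average is a positive multiple of $S(n)$ with its last $n-1$ terms removed. The removed part has variance $O(n/N)$, so by (I2) it is $o(1)$ w.o.p.\ on a bulk range. Truncation affects the remaining sum by at most $1/N$, exactly as in Proposition~\ref{prop:trunc}. Now apply Proposition~\ref{prop:tilt}(d) and (I6). For the first claim use the constant function $w=2\varepsilon/\tau^2$. For the second use the weights from the proof of Theorem~\ref{thm:decades}, with $y'=2\varepsilon$. The entropies are $O(\varepsilon^2L^2)$ and $O(\varepsilon^2L)$ respectively, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Suppose that, for $j=1,2$, we have $Y_j(2)>N^3$ and $|Y_j(t)|\le N$ for all other $t\le N$. By Chebyshev's inequality and independence, this has at least the stated probability. Fix $n$ and join the residuals of $X_j$ over all windows into one vector. It equals $Y_j(2)z$ plus a vector of norm at most $N^{5/2}$, where $z=-(I-\mathbb P_d)e_1$ is supported in the first window. For $n\ge d+2$ the vector $e_1$ is not a polynomial of degree at most $d$, and $\mathbb P_d(1,1)=O(1/n)$. So $c\le\|z\|\le1$. For large $N$ the two residual vectors therefore have a positive inner product, for every $n$.
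\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
(a) Fix $v_*<a<b<1$ and let $n\in[N^a,N^b]$. The contamination adds three terms to $Z(n)$. The bound \eqref{eq:spec} holds for $V_j$ with exponent $1/2$. So, by the representation in the proof of Proposition~\ref{prop:op}, the term pairing $Y_1$ with $V_2$ is conditionally Gaussian given $Y_1$, with mean zero and variance at most $Cn^{1-2G}\,n^{-2H}F^2_{X_1,X_1}(n)$. By \eqref{eq:dfa} it is $o(1)$ w.o.p. The same holds for the term pairing $V_1$ with $Y_2$.

The residuals formed from $V_j$ are Gaussian with variance $O(n)$, so w.o.p.\ they are all at most $L^2\sqrt n$ in modulus. The term pairing $V_1$ with $V_2$ is then at most
\[
L^4\sqrt J\,n^{1-H-G}\le L^4N^{(1-a/v_*)/2}=o(1).
\]
Hence positivity of the contaminated coefficients, together with events of overwhelming probability, implies \eqref{eq:relaxed} for the uncontaminated ones, with $x=\gamma=0$ and $\mu=1$. We bounded the probability of that event above. Let $a\to v_*$ and $b\to1$. For negative signs, replace $Y_1+V_1$ by its negative.

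(b) We have $\E F^2_{DCCA}(n)=\int\Psi_n\operatorname{Re}f_{12}$. By \eqref{eq:spec} and dominated convergence, $n^{-H-G}\E F^2_{DCCA}(n)$ has a non-zero limit. So for large $N$ and $n\ge\log N$, the mean $\E Z(n)$ has a fixed sign and modulus at least $c\sqrt J$.

We can still write $Z(n)=\langle\xi_1,A_n\xi_2\rangle$, where $\xi_1,\xi_2$ are now jointly Gaussian white noises, and no truncation is made. By Isserlis's formula, a form $\langle\xi_1,A\xi_2\rangle$ has variance at most $2\|A\|^2_{\HS}$. All $L^k$ norms of a centred Gaussian quadratic form are comparable. Lemma~\ref{lem:chain} thus gives $|Z(n)-\E Z(n)|\le(JL)^{1/5}$ for all $n$, with probability tending to one. This is $o(\sqrt J)$ uniformly for $J\ge[L]$, so all the signs agree.
\end{proof}

\end{document}
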